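# Visible Dimension of Absorbing Markov Chains and Discriminative Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information geometry of Discriminative Random Walks (DRWs) is built from hitting times, whereas their predictions are built from whole paths. We ask how much of the path geometry survives when only the hitting time is recorded. Let $J$ and $F$ be the Fisher matrices of the path and of its duration, for one seed in a log-linear edge-weight model with bounded features. The trace $\operatorname{tr}[(J+I/N)^{-1}F]$ counts the edge-weight directions that $N$ durations reveal about as well as $N$ paths. We prove that its largest value over unweighted graphs with at most $n$ vertices has order
$$
\log n\,\sqrt{\log N}+\frac{\log N}{\log\log N},\qquad n\le N\le \exp(n^{1/10}),
$$
however many features are used. At polynomial sample sizes the answer is therefore $(\log n)^{3/2}$. Trees of maximum degree three attain this order with almost no loss of information.

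## 1 Introduction

Random walks turn the edges of a graph into evidence about its labels. A DRW (Callut et al., 2008) follows a walk until it reaches a labeled class and scores nodes by how often they are visited. Kimura (2026) proposed to measure edge-weight perturbations by the Fisher information of the hitting time, and to use this metric to quantify the sensitivity of the scores.

This proposal involves two experiments: observing a path, and observing only how long it took. Kimura states that the Fisher matrix of the second has rank one at each seed. That is false in general (Section 2.2), but it suggests that a duration sees very few directions *well*. Rank cannot express this, since it counts a direction however little of its information remains. We therefore ask: **in how many edge-weight directions can the hitting time be nearly as informative as the path?**

Related questions arise for phase-type distributions, where fractions of missing information govern the EM algorithm (Dempster et al., 1977; Asmussen et al., 1996). Slud and Suntornchost (2014) concluded from Fisher information calculations that only very simple phase-type models can be estimated stably. We know of no earlier general bound on the number of well-observed directions, apart from the elementary $\operatorname{rank}F\le 2n$.

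The closest probabilistic work concerns a single hitting-time law. Norris, Peres and Zhai (2014) proved $\mathbb P(T=t)\le 4e\log n/t$ for simple random walk. Adapting a tree of Peres and Sousi (2015), they also gave examples of order $\sqrt{\log n}/t$. Chiclana (2026) proved a sharp variance inequality and showed that large degrees can violate a pointwise bound of that smaller order. These results do not compare the two experiments.

Our argument has two steps. A product rule bounds the retained information by point probabilities of the walk and of its time reversal. A contour integral then bounds the sum of these probabilities. The results are the following.

- **A splitting inequality.** For any absorbing chain, the information in the event $\{T=t\}$ has a bound that does not depend on the number of parameters (Proposition 1).
- **The sharp order.** We bound the retained information on every weighted graph (Theorem 3). On unweighted graphs the bound is optimal jointly in graph size and sample size (Theorem 5).
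- **A limit on sensitivity scores.** Only a few weakly correlated betweenness scores can be estimated efficiently from durations (Corollary 6).
- **Nearly lossless examples.** On a tree of degree three, durations can retain nearly all the information in order $(\log n)^{3/2}$ directions (Proposition 7).

**Paper organization.** Section 2 defines the visible dimension. Section 3 develops the two estimates, and Section 4 derives the main results. Section 5 describes the bounded-degree example, and Section 6 discusses scope. Longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Consider a finite, simple, connected graph on $n$ vertices with weights
$$
A_{ij}(\theta)=A^{(0)}_{ij}\exp(\theta^\top\phi_{ij}),\qquad A^{(0)}_{ij}=A^{(0)}_{ji},\quad \phi_{ij}=\phi_{ji},\quad |\phi_{ij}|\le1 .
$$
Here $|\cdot|$ is the Euclidean norm, and $\theta$ has any finite dimension. Put $d_i=\sum_jA_{ij}$ and $P_{ij}=A_{ij}/d_i$. All quantities are evaluated at a fixed $\theta$. The *unweighted* case means unit base weights and $\theta=0$.

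The labeled vertices of one class form a nonempty absorbing set $\mathcal A$. Its complement $\mathcal S$ is transient and contains the seed $q$. The walk $(X_t)$ starts at $q$ and first reaches $\mathcal A$ at time $T$. Write
$$
M=P_{\mathcal S\mathcal S},\qquad R=\mathbf 1-M\mathbf 1,\qquad Z=(I-M)^{-1},\qquad b_t=M^{t-1}R .
$$
Thus $b_t(i)=\mathbb P_i(T=t)$, and we set $p(t)=b_t(q)$.

The size of the weighted graph is measured by
$$
W=\sum_i d_i\Big/\min\{A_{ij}:A_{ij}>0\}.
$$
Always $W\ge n$, and $W\le n^2$ in the unweighted case. We use standard electrical-network facts (Lyons and Peres, 2016, Chapter 2). In particular, the commute time between two vertices is $\sum_i d_i$ times their effective resistance, so
$$
\max_i\mathbb E_iT\le nW\le W^2. \tag{1}
$$
The letters $c,C$ denote positive absolute constants.

### 2.2 Path Information and Visible Dimension

The score of the stopped path is
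$$
S=\sum_{t<T}\Big(\phi_{X_tX_{t+1}}-\sum_jP_{X_tj}\,\phi_{X_tj}\Big). \tag{2}
$$
The tails of $T$ are geometric, locally uniformly in $\theta$. Hence $\nabla\mathbb E Y=\mathbb E[YS]$ for every fixed path functional $Y$ that grows at most polynomially in $T$. The two Fisher matrices are
$$
J=\mathbb E_q[SS^\top],\qquad F=\sum_{t:\,p(t)>0}\frac{\nabla p(t)\nabla p(t)^\top}{p(t)}=\operatorname{Cov}\big(\mathbb E_q[S\mid T]\big).
$$
In particular, $0\preceq F\preceq J$. The summands in (2) are martingale differences, so for every starting vertex $i$,
$$
\mathbb E_i(v^\top S)^2\le |v|^2\,\mathbb E_iT. \tag{3}
$$

The matrix $F$ need not have rank one. Take the four-vertex path $o,q,x,o'$ with absorbing ends, and give each end edge its own parameter. Then $P_{qx}$ and $P_{xq}$ vary freely. The probabilities $p(1)=1-P_{qx}$ and $p(2)=P_{qx}(1-P_{xq})$ have independent gradients, so the rank is two. In general $\operatorname{rank}F\le2n$, because the generating function of $T$ is a rational function with at most $2n$ free coefficients.

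**Definition 1 (Visible dimension).** For $N\ge1$, let
$$
D_N=\operatorname{tr}\big[(J+I/N)^{-1}F\big],\qquad D_\infty=\lim_{N\to\infty}D_N=\operatorname{tr}(J^+F),
$$
where $J^+$ is the pseudoinverse.

The eigenvalues of $J^+F$ on the range of $J$ lie in $[0,1]$. They are the *efficiencies* of the duration relative to the path, and $D_\infty$ is their sum. The term $I/N$ discounts directions that even $N$ complete paths cannot resolve, as in the effective dimension of Zhang (2005).

Concretely, suppose that $v^\top Jv\ge|v|^2/N$ and $v^\top Fv\ge\eta\,v^\top Jv$ throughout a subspace. By the min-max principle, that subspace has dimension at most $2D_N/\eta$.

## 3 Information Carried by the Hitting Time

This section bounds the contribution of each time $t$ to $D_N$ and prepares the summation over $t$.

### 3.1 Splitting at an Intermediate Time

Fix a finite measure $\nu\ge\delta_q$ on $\mathcal S$, independent of $\theta$. Write $\mathbb E_\nu=\sum_i\nu_i\mathbb E_i$ and $J_\nu=\mathbb E_\nu[SS^\top]$, so that $J_\nu\succeq J$. Define
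$$
G_i=(\nu^\top Z)_i,\qquad a_s(i)=M^s(q,i),\qquad u_s(i)=a_s(i)/G_i ,
$$
and assume that every $G_i$ is positive.

**Proposition 1.** *Let $t=s+r$ with $s\ge0$ and $r\ge1$. For every direction $v$,*
$$
(v^\top\nabla p(t))^2\le p(t)\,\big(2\|b_r\|_\infty+12\|u_s\|_\infty\big)\;v^\top J_\nu v .
$$

*Proof.* Let $c_r(i)=\mathbb P_\nu(T\ge r,\ X_{T-r}=i)$. Summing over the value of $T-r$ gives $c_r(i)=G_ib_r(i)$. The Markov property therefore yields
$$
p(t)=\sum_i\frac{a_s(i)\,c_r(i)}{G_i}.
$$
Each of the three factors is the expectation of a fixed path functional. The product rule gives
$$
\nabla p(t)=\mathbb E_q[Y_1S]+\mathbb E_\nu[Y_2S]-\mathbb E_\nu[Y_3S],
$$
where
$$
Y_1=b_r(X_s)\mathbf 1_{T>s},\qquad Y_2=u_s(X_{T-r})\mathbf 1_{T\ge r},\qquad Y_3=\sum_{k<T}(u_sb_r)(X_k).
$$
Since $\sum_iG_iu_s(i)b_r(i)=p(t)$, we have
$$
\begin{aligned}
\mathbb E_qY_1^2&=\sum_ia_s(i)b_r(i)^2\le\|b_r\|_\infty\,p(t),\\
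\mathbb E_\nu Y_2^2&=\sum_iG_ib_r(i)u_s(i)^2\le\|u_s\|_\infty\,p(t),\\
\mathbb E_\nu Y_3^2&\le2\sum_iG_i\,(u_sb_r)(i)\,[Z(u_sb_r)](i)\le2\|u_s\|_\infty\,p(t).
\end{aligned}
$$
The last line uses $(Zb_r)(i)=\mathbb P_i(T\ge r)\le1$. By Cauchy–Schwarz,
$$
|v^\top\nabla p(t)|\le\Big(\|b_r\|_\infty^{1/2}+(1+\sqrt2)\|u_s\|_\infty^{1/2}\Big)\big(p(t)\,v^\top J_\nu v\big)^{1/2}.
$$
Squaring proves the claim. ∎

### 3.2 Time Reversal

The quantities $u_s$ are dominated by the hitting-time probabilities of another chain. Put $\widehat M_{ij}=G_jM_{ji}/G_i$. Since $G^\top=\nu^\top+G^\top M$, this matrix is substochastic, with absorption probabilities $\widehat R_i=\nu_i/G_i$. Consequently,
$$
(\widehat M^s\widehat R)(i)=\frac{(\nu^\top M^s)_i}{G_i}\ge u_s(i). \tag{4}
$$

Symmetry of the weights enters at this point. The kernel $M$ is reversible for the measure $d_i$. The kernel $\widehat M$ is reversible for $\widehat d_i=G_i^2/d_i$, because $\widehat d_i\widehat M_{ij}=G_iG_jA_{ij}/(d_id_j)$.

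### 3.3 Summed Point Probabilities

A single estimate now covers both directions of time.

**Proposition 2.** *Let $M$ be a finite substochastic matrix that is reversible for a positive measure $\mu$, and let $R=\mathbf 1-M\mathbf 1$. Suppose that $\beta\ge4$, $\sum_i\mu_i\le e^\beta\min_i\mu_i$ and $2\le\tau\le e^\beta$. Then*
$$
\sum_{1\le t\le\tau}\|M^{t-1}R\|_\infty\le C\Big(\sqrt\beta\,\log\tau+\frac{\beta}{\log\beta}\Big).
$$

The proof is in Appendix A.1. It reduces an $\ell^\beta$ numerical-range estimate to a two-point inequality. This idea is due to Liskevich and Perelmuter (1995); see also Haase et al. (2016). Their sector accounts for the first term. The second term requires control of the numerical range away from $\pm1$ as well.

## 4 Visible Dimension of DRWs

We now combine the two estimates, show that the outcome is optimal, and apply it to sensitivity scores.

### 4.1 Upper Bound

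**Theorem 3.** *Let $N\ge1$ and $L=\log(8NW)$. For every weighted graph, absorbing set, seed and choice of features,*
$$
D_N\le C\Big(\sqrt L\,\log W+\frac L{\log L}\Big).
$$
*The same bound holds for $D_\infty$ if every transient vertex that the walk can visit is visited with probability at least $1/N$.*

See Appendix A.2 for the proof. When $N$ and $W$ are polynomial in $n$, the bound is $O((\log n)^{3/2})$. Using the pointwise estimate of Norris, Peres and Zhai in place of Proposition 2 would give order $(\log n)^2$.

### 4.2 Exit Features and Sharpness

For lower bounds, we choose features whose score depends only on where the walk is absorbed. It then suffices to make the duration reveal that location.

**Proposition 4.** *Work at $\theta=0$. Let $o_1,\dots,o_K\in\mathcal A$ be distinct, and put $E_k=\{X_T=o_k\}$. Suppose that $\bar\pi,\gamma>0$ and that disjoint sets of times $I_1,\dots,I_K$ satisfy*
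$$
\mathbb P(E_k)\le\bar\pi,\qquad \mathbb P(E_k,\ T\in I_k)\ge\gamma\bar\pi,\qquad \Big\{T\in\bigcup_kI_k\Big\}\subseteq\bigcup_kE_k .
$$
*Let $\pi=(\mathbb P(E_k))_k$. Then there are features in $\mathbb R^K$ with*
$$
J=\tfrac14\big(\operatorname{diag}\pi-\pi\pi^\top\big),\qquad D_N\ge\frac{\gamma^2K-1}{1+4/(N\bar\pi)} .
$$

*Proof.* Let $H(i)=(\mathbb P_i(E_k))_k$, with $T=0$ when $i\in\mathcal A$. The features $\phi_{ij}=(H(i)+H(j))/2$ are symmetric and have norm at most one. Since $H$ is harmonic on $\mathcal S$, the sum (2) telescopes to $S=(H(X_T)-\pi)/2$.

This gives the formula for $J$, and hence $J\preceq\bar\pi I/4$. It also gives
$$
4\operatorname{tr}F=Q-|\pi|^2\ge Q-\bar\pi,\qquad Q=\sum_k\mathbb E\big[\mathbb P(E_k\mid T)^2\big].
$$
By Cauchy–Schwarz,
$$
(\gamma K\bar\pi)^2\le\Big(\sum_k\mathbb E\big[\mathbb P(E_k\mid T)\mathbf 1_{T\in I_k}\big]\Big)^2\le Q\sum_k\mathbb P(T\in I_k)\le QK\bar\pi .
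$$
The claim follows from $D_N\ge4\operatorname{tr}F/(\bar\pi+4/N)$. ∎

Let $D^*(n,N)$ be the supremum of $D_N$ over unweighted graphs with at most $n$ vertices, and over all absorbing sets, seeds and features.

**Theorem 5.** *For all sufficiently large $n$ and all $n\le N\le\exp(n^{1/10})$,*
$$
D^*(n,N)\asymp\log n\,\sqrt{\log N}+\frac{\log N}{\log\log N},
$$
*with absolute constants. The lower bound holds on trees.*

Appendix A.3 gives one construction for each term. Slow routes have durations with relative spread $1/\sqrt{\log N}$, so about $\sqrt{\log N}$ of them fit into each of about $\log n$ dyadic time scales. Fast routes pass through vertices of large degree and have nearly deterministic durations, as in the example of Chiclana (2026).

Taking $N=\exp(n^{1/10})$ shows that $D_\infty$ can be at least $cn^{1/10}/\log n$. Thus the restriction on rare visits in Theorem 3 cannot be dropped.

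### 4.3 Sensitivity Scores

Let $g_1,\dots,g_k$ be nonzero gradients of functions of $\theta$, such as the DRW betweenness scores of $k$ nodes. The single-seed, single-class version of Kimura's sensitivity is
$$
\zeta_j=\sup\{g_j^\top v:\ v^\top Fv\le1\}\in(0,\infty].
$$
Put $J_N=J+I/N$, allowing $N=\infty$ when $J$ is invertible. Define the corresponding path sensitivities and their correlation matrix by
$$
\xi_j^2=g_j^\top J_N^{-1}g_j,\qquad \Gamma_{jl}=\frac{g_j^\top J_N^{-1}g_l}{\xi_j\xi_l}.
$$

**Corollary 6.** $\displaystyle\sum_{j=1}^k\xi_j^2/\zeta_j^2\le\|\Gamma\|_{\mathrm{op}}\,D_N$.

*Proof.* Let $v_j=J_N^{-1}g_j/\xi_j$. Then $g_j^\top v_j=\xi_j$, so $\xi_j^2/\zeta_j^2\le v_j^\top Fv_j$. The vectors $J_N^{1/2}v_j$ have Gram matrix $\Gamma$. Hence $\sum_jv_jv_j^\top\preceq\|\Gamma\|_{\mathrm{op}}J_N^{-1}$. Take the trace against $F$. ∎

**Interpretation.** For $N=\infty$, the numbers $\xi_j^2$ and $\zeta_j^2$ are the Cramér–Rao bounds from paths and from durations. For at least half of the $k$ scores, discarding the path multiplies this bound by at least $k/(2\|\Gamma\|_{\mathrm{op}}D_\infty)$.

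## 5 Illustrative Example: Trees of Degree Three

The constructions for Theorem 5 use large degrees and rare exits. The exponent $3/2$ requires neither.

**Proposition 7.** *For every $\delta\in(0,1)$ and all $n\ge n_0(\delta)$, there is an unweighted tree with at most $n$ vertices, maximum degree three, and $K\asymp\sqrt\delta\,(\log n)^{3/2}$ absorbing leaves, together with a seed and features, such that*
$$
J=\frac1{4K}\Big(I-\frac{\mathbf 1\mathbf 1^\top}K\Big),\qquad D_N\ge\frac{(1-\delta)K-1}{1+4K/N}\quad\text{for all }N\ge1.
$$

The seed leads to $K$ branches with equal exit probabilities. Each branch is a version of the tree of Peres and Sousi (2015) and Norris, Peres and Zhai (2014), tuned to its own time window. Appendix A.4 gives the details.

**Takeaway.** The $K-1$ efficiencies fall short of one by at most $\delta K$ in total. At least $K/2-1$ of them are therefore at least $1-2\delta$. Each has path information $1/(4K)$, so polylogarithmic sample sizes already reveal them.

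## 6 Conclusion and Discussion

At polynomial sample sizes and weight ratios, a hitting time retains a constant fraction of the path information in at most order $(\log n)^{3/2}$ directions, and this order is attained. This gives a correct quantitative form to the idea that a single seed sees a low-dimensional part of the edge-weight space.

**Limitations and scope.** The results are local comparisons of Fisher information for one seed. If the matrices are summed over $r$ recorded seeds, the upper bound is multiplied by at most $r$. Reversibility is essential. For a directed counterexample, join the seed by an arc to each of the $K$ transient vertices of a directed path, with one parameter per arc. The duration then determines the path, and $D_\infty=K-1$. We have not optimized constants. On unweighted graphs, the supremum of $D_\infty$ lies between $cn^{1/10}/\log n$ and $2n$, and we leave its exponent open.

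## Appendix A Technical Details

### A.1 Proof of Proposition 2

Put $\alpha=2/\beta\le1/2$ and $\omega_0=\arcsin\sqrt\alpha\le\pi/4$. For angles with $\sin^2\omega\ge\alpha$, define
$$
h(\omega)=\sqrt{1-\alpha}\,\big(\sqrt\alpha/|\sin\omega|\big)^{\alpha}.
$$
Then $h(\omega_0)=\cos\omega_0$, and $h\ge2^{-1/2}\alpha^{\alpha/2}\ge1/2$.

**A two-point inequality.** For $x\in\mathbb C$, write $x^*=\bar x|x|^{\beta-2}$. For the angles above, we claim that
$$
\operatorname{Re}\big[e^{-\mathrm i\omega}(yx^*+xy^*)\big]\le h(\omega)\big(|x|^\beta+|y|^\beta\big). \tag{5}
$$
This is clear if $xy=0$. Otherwise, rescale so that $|x|=e^{a/\beta}$ and $|y|=e^{-a/\beta}$. Put $\psi=\arg(y/x)$ and $a'=(1-\alpha)a$. Then $|x|^\beta+|y|^\beta=2\cosh a$, and the left side of (5) equals
$$
2(\cosh a'\cos\psi\cos\omega+\sinh a'\sin\psi\sin\omega)\le2\sqrt{\cosh^2a'-\sin^2\omega}.
$$
Convexity of $\log\cosh$ gives $\cosh a'\le(\cosh a)^{1-\alpha}$. With $X=\cosh^{-2}a$, the weighted arithmetic–geometric mean inequality yields
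$$
\frac{\cosh^2a'-\sin^2\omega}{\cosh^2a}\le X^\alpha-X\sin^2\omega\le(1-\alpha)\Big(\frac{\alpha}{\sin^2\omega}\Big)^{\alpha/(1-\alpha)}\le h(\omega)^2 .
$$
This proves (5).

**A resolvent bound.** Let $\lambda$ lie outside the spectrum of $M$, and let $f=(\lambda-M)^{-1}R$. Multiply the equation $\lambda f_i=(Mf)_i+R_i$ by $e^{-\mathrm i\omega}\mu_if_i^*$ and sum over $i$. Symmetrizing by reversibility and applying (5) gives
$$
\operatorname{Re}(e^{-\mathrm i\omega}\lambda)\sum_i\mu_i|f_i|^\beta\le h(\omega)\sum_i\mu_i(1-R_i)|f_i|^\beta+\sum_i\mu_iR_i|f_i|^{\beta-1}.
$$
Since $h\ge1/2$, we have $x^{\beta-1}-hx^\beta\le2^{\beta-1}$ for all $x\ge0$. Therefore
$$
\big(\operatorname{Re}(e^{-\mathrm i\omega}\lambda)-h(\omega)\big)\sum_i\mu_i|f_i|^\beta\le2^{\beta-1}\sum_i\mu_i .
$$
The assumptions on $\mu$ and $\tau$ now show that
$$
\operatorname{Re}(e^{-\mathrm i\omega}\lambda)\ge(1+1/\tau)h(\omega)\quad\Longrightarrow\quad\|f\|_\infty\le(2^\beta\tau e^\beta)^{1/\beta}\le2e^2. \tag{6}
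$$

**The contour.** Let $\rho$ be the even, $\pi$-periodic function given by
$$
\rho(\omega)=\begin{cases}\cos\omega_0/\cos(\omega_0-\omega),&0\le\omega\le\omega_0,\\ h(\omega),&\omega_0\le\omega\le\pi/2.\end{cases}
$$
It is continuous, with $\rho(0)=1$, and $|(\log\rho)'|\le1$ on each smooth piece. The curve $\lambda(\omega)=(1+1/\tau)\rho(\omega)e^{\mathrm i\omega}$ winds once around $[-1,1]$, which contains the spectrum of $M$.

In the first quadrant, $\lambda(\omega)$ satisfies the hypothesis of (6) with the angle $\max(\omega,\omega_0)$. Reflected angles handle the other quadrants. For $t\le\tau$, Cauchy's formula thus gives
$$
\|M^{t-1}R\|_\infty=\Big\|\frac1{2\pi\mathrm i}\oint\lambda^{t-1}(\lambda-M)^{-1}R\,d\lambda\Big\|_\infty\le C\int_0^{\pi/2}\rho(\omega)^t\,d\omega .
$$

On $[0,\omega_0]$ the function $\log\rho$ is convex. Since $\omega_0\le\pi\sqrt\alpha/2$,
$$
\log\rho(\omega)\le\frac{\omega}{\omega_0}\log\cos\omega_0\le-\frac{\sqrt\alpha\,\omega}{\pi}.
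$$
This interval contributes at most $\pi/(t\sqrt\alpha)$ to the integral. The sum over $t\le\tau$ is at most $C\sqrt\beta\log\tau$.

On $[\omega_0,\pi/2]$ we sum over $t$ first:
$$
\sum_{t\ge1}\rho^t\le\frac1{\log(1/\rho)}\le\frac1{\alpha\big(\frac12+\log(\sin\omega/\sqrt\alpha)\big)} .
$$
The set where $\sin\omega\le\alpha^{1/4}$ has length at most $C\alpha^{1/4}$, and there the bound is at most $2/\alpha$. Elsewhere it is at most $4/(\alpha\log(1/\alpha))$. Its integral is therefore at most $C\beta/\log\beta$. ∎

### A.2 Proof of Theorem 3

Take $\nu=\delta_q+(NW^3)^{-1}\mathbf 1$. By (1), (3) and $n\le W$,
$$
J_\nu\preceq J+I/N,\qquad (NW^3)^{-1}\le G_i\le2W^2. \tag{7}
$$
Apply Proposition 1 with $s=\lfloor t/2\rfloor$ and $v=(J+I/N)^{-1}\nabla p(t)$. For $p(t)>0$, this gives
$$
\frac{\nabla p(t)^\top(J+I/N)^{-1}\nabla p(t)}{p(t)}\le2\|b_{\lceil t/2\rceil}\|_\infty+12\|u_{\lfloor t/2\rfloor}\|_\infty .
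$$
Summing over $t$,
$$
D_N\le4\sum_{r\ge1}\|b_r\|_\infty+24\sum_{s\ge0}\|u_s\|_\infty. \tag{8}
$$

Let $\tau_0=\lceil2W^2\rceil$ and $\tau=\tau_0\lceil\log_2(NW^3\tau_0)\rceil$. By (1) and the Markov property, $\mathbb P_i(T>k\tau_0)\le2^{-k}$. Hence
$$
\sum_{s\ge\tau}\max_i\mathbb P_i(T>s)\le\frac2{NW^3}.
$$
We have $b_{s+1}(i)\le\mathbb P_i(T>s)$ and $u_s(i)\le NW^3\,\mathbb P_q(T>s)$. The terms of (8) with $r>\tau$ or $s\ge\tau$ therefore contribute $O(1)$.

For the remaining terms, apply Proposition 2 to $M$ and, through (4), to $\widehat M$. The ratio of total to minimal mass is at most $W$ for $d$. By (7), it is at most $n(2NW^5)^2W\le4N^2W^{12}$ for $\widehat d$. Both ratios and $\tau$ are at most $e^\beta$ with $\beta=12L$. Finally, $\log\tau\le C(\log W+\log L)$ and $\sqrt L\log L\le CL/\log L$. This proves the first assertion.

For the second, restrict $\mathcal S$ to the vertices that the walk can visit, and take $\nu=\delta_q$. Then $J_\nu=J$, and the bounds on $G$ in (7) still hold. Repeat the argument with $v=J^+\nabla p(t)$. ∎

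### A.3 Proof of Theorem 5

The upper bound follows from Theorem 3, since $W\le n^2$ and $N\ge n$. For the lower bound, it suffices to attain each of the two terms separately.

**The tree.** Fix positive integers $K,\ell,\Lambda$ and $B\ge8$. Join $q$ to absorbing leaves $o_1,\dots,o_K$ by disjoint *routes*. Route $k$ is a path with $1\le\ell_k\le\ell$ interior vertices, called *stations*. Give each station $z$ of route $k$ a total of $w_k$ transient pendant leaves and $B_z-2$ *drains*, where $B_z\ge B$.

A drain is a new neighbour of $z$ from which $4\ell\Lambda$ disjoint paths of length $\Lambda$ lead to new absorbing leaves. These paths have total conductance $4\ell$, so a walk entering a drain returns to $z$ with probability $1/(1+4\ell)$. Absorption in a drain takes more than $\Lambda$ steps. The last hypothesis of Proposition 4 therefore holds whenever $\Lambda\ge\max\bigcup_kI_k$.

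**Passages.** Call a step from a station along its route a *move*. Ignoring visits to pendant leaves, the next step from $z$ is a specified move with probability $1/B_z$. Allowing intervening visits to drains multiplies this probability by at most $1+1/(4\ell)$.

Let $E_k^0$ be the event that the walk enters route $k$ at its first step and reaches $o_k$ without returning to $q$ or entering a drain. On this event, let $\sigma_j$ count the moves between the first arrival at station $j$ and the first arrival at the next vertex of the route.

The probability of a sequence of moves factors over these passages, so the $\sigma_j$ are independent given $E_k^0$. There are at most $4^r$ passages of length $2r+1$. Each has at most $B^{-2r}$ times the weight of the one-step passage. Thus, conditionally on $E_k^0$,
$$
\mathbb P(\sigma_j=2r+1)\le(4/B^2)^r\,\mathbb P(\sigma_j=1)\le16^{-r}.
$$
Summing these bounds gives
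$$
\mathbb P(\sigma_j=1)\ge1-4/B^2,\qquad \mathbb E\,2^{\sigma_j}\le4,\qquad\mathbb E\sigma_j\le2,\qquad\operatorname{Var}\sigma_j\le1. \tag{9}
$$

By Jensen's inequality and (9), $\mathbb E(1+1/(4\ell))^{\sigma_j}\le(1+1/(4\ell))^2$. Allowing drain visits therefore increases the probability of $E_k^0$ by a factor of at most $e^{1/2}<2$.

From any station, the probability of ever making a move is at most $(2/8)(5/4)<1/2$. Hence the expected number of visits to $q$ is at most two. Decomposing at the last visit to $q$ yields
$$
\mathbb P(E_k)\le4\,\mathbb P(E_k^0). \tag{10}
$$

**Slow routes.** Take $B_z=B=8$ and
$$
\ell_k=\ell=\Big\lfloor\frac{\log N}5\Big\rfloor,\qquad K=\Big\lfloor\frac{\sqrt\ell\,\log n}{100}\Big\rfloor .
$$
Define $w_1+4=\ell$ and $w_{k+1}+4=\lceil(1+5/\sqrt\ell)(w_k+4)\rceil$. Then $w_K\le\ell e^{6K/\sqrt\ell}\le\ell n^{0.06}$.

Neither $\pi^0=\mathbb P(E_k^0)$ nor the conditional law of $\sigma=\sum_j\sigma_j$ depends on $k$. For large $n$, we have $\pi^0\ge8^{-\ell}/K\ge1/N$.

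Given $E_k^0$, the time $T-1$ is a sum of $\sigma$ independent copies of $1+2Y$, independent of $\sigma$. Here $Y$ counts visits to pendant leaves and is geometric on $\{0,1,\dots\}$ with mean $w_k/8$. Each summand has mean $m_k=1+w_k/4$ and variance $m_k^2-1$. Since $\mathbb E\sigma\ge\ell\ge\operatorname{Var}\sigma$,
$$
\operatorname{Var}(T\mid E_k^0)\le m_k^2(\mathbb E\sigma+\operatorname{Var}\sigma)\le\frac2\ell\,(m_k\mathbb E\sigma)^2 .
$$
By Chebyshev's inequality, $T$ lies in
$$
I_k=1+m_k\mathbb E\sigma\cdot\big[1-2/\sqrt\ell,\ 1+2/\sqrt\ell\,\big]
$$
with conditional probability at least $1/2$. These intervals are disjoint for $\ell>100$, because $m_{k+1}/m_k\ge1+5/\sqrt\ell$.

Take $\Lambda=\lceil\max I_K\rceil=O(\ell^2n^{0.06})$. The number of vertices is
$$
O\big(K\ell(w_K+\ell\Lambda^2)\big)=O(\ell^{7.5}n^{0.12})=O(n^{0.87}),
$$
which is at most $n$ for large $n$. By (10), Proposition 4 applies with $\bar\pi=4\pi^0$ and $\gamma=1/8$. It gives
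$$
D_N\ge\tfrac12(K/64-1)\ge c\log n\,\sqrt{\log N}.
$$

**Fast routes.** Now take $w_k=0$ and
$$
K=\Big\lfloor\frac{\log N}{4\log\log N}\Big\rfloor,\qquad B=4K,\qquad\ell=2K,\qquad\ell_k=K+k,\qquad\Lambda=2K+1 .
$$
On route $k$, give $2k$ stations the value $B_z=B$ and the other $K-k$ stations the value $B_z=B^2$. The direct path from $q$ to $o_k$ has length $K+k+1$. Its probability is
$$
\pi^0=B^{-2K}/K\ge(\log N)^{-3K}\ge1/N,
$$
which does not depend on $k$.

By (9), the direct path has conditional probability at least $(1-4/B^2)^{2K}\ge1/2$ given $E_k^0$. Thus $\mathbb P(E_k)\le8\pi^0$ by (10). The tree has $O(K\ell B^2\cdot\ell\Lambda^2)=O(K^7)=O(n^{0.7})$ vertices.

Apply Proposition 4 with $I_k=\{K+k+1\}$, $\bar\pi=8\pi^0$ and $\gamma=1/8$. It gives $D_N\ge c\log N/\log\log N$. ∎

### A.4 Proof of Proposition 7

Set $\ell=\lfloor(\log_2n)/20\rfloor$, $\Lambda=4^\ell$ and $x=C_1/\sqrt{\delta\ell}$, where $C_1$ is a large absolute constant. Let $K$ be the largest power of two not exceeding $\ell/x$. Put $w_1=\Lambda^3$ and $w_{k+1}=\lceil(1+3x)w_k\rceil$. For large $n$, we have $w_K\le\Lambda^3e^{4xK}\le2^{12\ell}$.

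**The tree.** Let $q$ be the root of a complete binary tree with leaves $y_1,\dots,y_K$. Join $y_k$ to an absorbing leaf $o_k$ by a path of length $\Lambda$. For $1\le j\le\ell$, let $z_{kj}$ be the vertex of this path at distance $2^j$ from $o_k$.

Attach to $z_{kj}$, by one edge, the root of a balanced binary tree with $w_k2^{\ell-j}$ vertices. Balanced means that the two subtrees below each vertex differ in size by at most one. The whole tree has maximum degree three and $O(K2^{13\ell})\le n$ vertices. The attached trees do not affect exit probabilities, so $\mathbb P(E_k)=1/K$.

**One branch.** Consider the path from $y_k$ to $o_k$, with its attached trees, as a graph on its own. Let $T'$ be the hitting time of $o_k$ from $z_{k\ell}$.

The expected number of crossings of each directed edge leaving $i$ is the unit-current voltage $g(i)$. On a tree, this is the number of edges shared by the paths from $i$ and from $z_{k\ell}$ to $o_k$. Summing over directed edges,
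$$
\mathbb ET'=t_k+O(\Lambda^2),\qquad t_k=\ell\,2^{\ell+1}w_k .
$$

Let $m(i)$ be the mean hitting time of $o_k$ from $i$. It changes by $2V_e-1$ across an edge $e$ that separates $V_e$ vertices from $o_k$. The stopped process $m(X_t)+t$ is a martingale, so
$$
\operatorname{Var}T'\le\sum_{e=\{i,j\}}\big(g(i)+g(j)\big)\big(m(i)-m(j)\big)^2\le8\sum_eg_eV_e^2,
$$
where $g_e$ is the larger endpoint value of $g$. The last sum has three kinds of terms.

- The $j$th attached tree has $g_e=2^j$ and $\sum_eV_e^2\le2(w_k2^{\ell-j})^2$. It contributes at most $4^\ell w_k^2$.
- The segment from $z_{kj}$ to $z_{k,j-1}$, with $z_{k0}=o_k$, has at most $2^j$ edges. There $g_e\le2^j$ and $V_e\le3w_k2^{\ell-j}$. It contributes at most $9\cdot4^\ell w_k^2$.
- The segment from $y_k$ to $z_{k\ell}$ contributes at most $\Lambda^4\le w_k^2$.

Hence $\operatorname{Var}T'\le Ct_k^2/\ell$.

**The whole tree.** Let $\sigma$ be the first time that the walk from $q$ reaches one of the vertices $z_{k\ell}$. By symmetry, the index $k$ is uniform and independent of $\sigma$. Before this time the walk meets no attached tree, so the commute-time bound gives $\mathbb E\sigma=O(K\Lambda^2)$. Therefore $\sigma\le\Lambda^3=o(t_k/\sqrt\ell)$ with probability $1-o(1)$.

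From $z_{k\ell}$, the walk reaches $y_k$ before $o_k$ with probability $2^\ell/\Lambda=2^{-\ell}$. Until it does so, it can be coupled to agree with the walk on the isolated branch.

Put $I_k=t_k[1-x,1+x]$. Choose $C_1$ large and then $n$ large. Chebyshev's inequality and the preceding estimates give
$$
\mathbb P(E_k,\ T\in I_k)\ge\frac{1-\delta/2}{K}.
$$
The intervals are disjoint for $x<1/3$, since $t_{k+1}\ge(1+3x)t_k$. Proposition 4, with $\bar\pi=1/K$ and $\gamma=1-\delta/2$, completes the proof. ∎
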